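\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,graphicx}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\renewcommand{\phi}{\varphi}
\newcommand{\NE}{\text{\normalfont\textsc{ne}}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\PLNE}{\PL(\NE)}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PLA}{\PL(\NE,\A)}
\newcommand{\MLNE}{\mathrm{ML}(\NE)}
\newcommand{\might}{\blacklozenge}
\newcommand{\PLIM}{\PL_{\to}(\might)}
\newcommand{\CDL}{\mathrm{CDL}}
\newcommand{\CIL}{\mathrm{CIL}}
\newcommand{\ivee}{\mathbin{\dot\vee}}
\newcommand{\dvee}{\mathbin{\dot\sqcup}}
\newcommand{\con}[1]{{=}(#1)}
\newcommand{\SAT}[1]{\mathrm{SAT}[#1]}
\newcommand{\VAL}[1]{\mathrm{VAL}[#1]}
\newcommand{\ENT}[1]{\mathrm{ENT}[#1]}
\newcommand{\MC}[1]{\mathrm{MC}[#1]}
\newcommand{\NC}{\mathrm{NC}^1}
\newcommand{\AEXP}{\mathrm{AEXP(poly)}}
\newcommand{\sg}{\mathrm{sg}}
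\newcommand{\miss}{\mathsf{miss}}
\newcommand{\pad}{\mathsf{pad}}
\newcommand{\imp}{\mathsf{imp}}
\newcommand{\lit}{\mathsf{lit}}
\newcommand{\aux}{\mathsf{aux}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\clash}{\mathsf{clash}}
\newcommand{\dep}{\mathsf{dep}}
\newcommand{\gap}{\mathsf{gap}}

\title{Exactly How Complex Is Nonemptiness?\\ Classification Results in Team Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exactly How Complex Is Nonemptiness?}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We show that propositional logic with the nonemptiness atom $\NE$ has an $\NC$-complete model-checking problem and a coNP-complete entailment problem. More generally, we determine the exact complexity of model checking, satisfiability, validity, and entailment for every extension of this logic by finitely many atoms of fixed arity that take classical formulas as arguments. Validity is complete for coNP, $\Sigma^p_2$, or coNEXP. Entailment is coNP-complete if all the atoms are union closed, and coNEXP-complete otherwise. We also settle the four problems for the modal logic BSML and for the three expressively complete convex propositional logics of Anttila and Knudstorp.
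\end{abstract}

\section{Introduction}\label{sec:intro}

In team semantics \cite{hodges,vaananen}, a formula describes a set of valuations, called a \emph{team}. This makes room for atoms that have no counterpart on single valuations. Perhaps the simplest is the \emph{nonemptiness atom} $\NE$ \cite{yv}, which says that the team has an element. Adding it to classical propositional logic $\PL$ gives the logic $\PLNE$, on which Aloni's \emph{bilateral state-based modal logic} BSML is built \cite{aloni,aay}. The properties definable in $\PLNE$ are exactly those that are both \emph{union closed} and \emph{convex} \cite{ak}.

Anttila, Kontinen, and Yang \cite{aky} proved that for $\PLNE$, satisfiability (SAT) is NP-complete, validity (VAL) is coNP-complete, and model checking (MC) is in P. They asked for the exact complexity of model checking and of entailment (ENT). They also conjectured that their results extend to modal logics, and proposed the study of convex logics that are not union closed.

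We strengthen their theorem and address each of these questions. First, $\MC{\PLNE}$ is $\NC$-complete and $\ENT{\PLNE}$ is coNP-complete, so that $\NE$ adds nothing to the complexity of any of the four problems. This is the case $\A=\emptyset$ of our main result, a classification of all four problems for every logic $\PLA$. Here $\A$ is an arbitrary finite set of atoms, each of which has a fixed arity and takes classical formulas as arguments. (Families of unbounded arity, such as the family of all dependence atoms, fall outside this classification.) We then treat BSML and the modal logic $\MLNE$. Finally, we treat the three logics shown in \cite{ak} to define exactly the convex propositional properties: convex dependence logic $\CDL$, convex inquisitive logic $\CIL$, and its fragment $\PLIM$.

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{l|c|c|c|c}
\hline
Logic & SAT & VAL & ENT & MC\\
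\hline
$\PLNE$, as known from \cite{aky} & NP & coNP & open & $\in\mathrm P$\\
\hline
$\PLA$, where the atoms in $\A$ are & Prop.~\ref{prop:sat} & Prop.~\ref{prop:val} & Prop.~\ref{prop:ent} & Prop.~\ref{prop:mc}\\
\quad all union closed and all convex & NP & coNP & coNP & $\NC$\\
\quad all union closed, not all convex & NP & coNP & coNP & P\\
\quad not all union closed & NP & coNP, $\Sigma^p_2$, or coNEXP & coNEXP & NP\\
\hline
BSML, $\MLNE$ [Prop.~\ref{prop:modal}] & PSPACE & PSPACE & PSPACE & P\\
$\CDL$ [Prop.~\ref{prop:cdl}] & NP & NEXP & $\mathrm{coNEXP}^{\mathrm{NP}}$ & NP\\
$\PLIM$ [Prop.~\ref{prop:plim}] & PSPACE & PSPACE & PSPACE & PSPACE\\
$\CIL$ [Prop.~\ref{prop:cil}] & PSPACE & $\AEXP$ & $\AEXP$ & PSPACE\\
\hline
\end{tabular}}
\medskip
\caption{Summary of the results. Each problem below the first row is complete for the class shown. $\AEXP$ is alternating exponential time with polynomially many alternations.}
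\label{table:results}
\end{table}

Table~\ref{table:results} shows what each closure property contributes. For the logics $\PLA$, satisfiability is in NP with or without convexity. Union closure is exactly what keeps entailment in coNP; this is unconditional, since $\mathrm{coNP}\neq\mathrm{coNEXP}$. Given union closure, convexity decides whether model checking is $\NC$-complete or P-complete. Validity depends on a weaker form of union closure, which concerns only unions of singletons. The last two rows show that two convex logics with the same expressive power can have very different validity problems.

The closest earlier work, besides \cite{aky}, concerns particular atoms: dependence \cite{el,virtema,hannula}, inclusion \cite{hkmv}, and independence \cite{hkvv}. We borrow several devices from this literature, and name their sources where they are used.

Section~\ref{sec:prelim} fixes the definitions. Sections \ref{sec:mc}--\ref{sec:ent} classify model checking, satisfiability, validity, and entailment for $\PLA$, in that order. Section~\ref{sec:modal} deals with the modal logics, and Section~\ref{sec:convex} with the remaining convex logics. Some open questions are collected in Section~\ref{sec:conclusion}.

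\section{Preliminaries}\label{sec:prelim}

A \emph{team} is a set of valuations over a common finite set of propositional variables, which is always assumed to include the variables of the formulas being evaluated.

\begin{definition}[Syntax and semantics]
The \emph{classical} formulas, or formulas of $\PL$, are built from the \emph{classical literals} $p,\neg p,\bot,\top$ by means of $\land$ and $\lor$. In $\PLNE$ we may also use $\NE$. A team $t$ satisfies a classical literal if all its members do, and
\begin{align*}
&t\models\NE &&\text{iff}\quad t\neq\emptyset;\\
&t\models\phi\land\psi &&\text{iff}\quad t\models\phi\text{ and }t\models\psi;\\
&t\models\phi\lor\psi &&\text{iff}\quad t=s\cup u\text{ for some }s,u\text{ with }s\models\phi\text{ and }u\models\psi.
\end{align*}
We write $\phi\models\psi$ if every team that satisfies $\phi$ satisfies $\psi$.
\end{definition}

In the last clause we call $s$ and $u$ the \emph{parts} given to the disjuncts; they may overlap. Classical formulas are \emph{flat}: $t\models\alpha$ iff $v\models\alpha$ for all $v\in t$. For classical $\alpha$, we let $\neg\alpha$ stand for the negation normal form of its negation, and put $t|\alpha:=\{v\in t: v\models\alpha\}$. The formula $\might\phi:=(\phi\land\NE)\lor\top$ says that some nonempty subteam satisfies $\phi$. The length of $\phi$ is $|\phi|$.

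\begin{definition}[Atoms; cf.\ \cite{kmsv}]
A $k$-ary \emph{atom} is a family $A$ of subsets of $\{0,1\}^k$. The elements of $\{0,1\}^k$ are called \emph{patterns}. For classical $\bar\alpha=\alpha_1,\dots,\alpha_k$, let $t[\bar\alpha]:=\{(v(\alpha_1),\dots,v(\alpha_k)): v\in t\}$, and
\[t\models A(\bar\alpha)\quad\text{iff}\quad t[\bar\alpha]\in A.\]
The logic $\PLA$ extends $\PLNE$ with all such $A(\bar\alpha)$ for $A\in\A$.
\end{definition}

Throughout, $\A$ is a fixed finite set of atoms. Note that $\NE$ is itself a $0$-ary atom, and that the \emph{constancy atom} $\con{\cdot}$ is the unary atom $\{\emptyset,\{0\},\{1\}\}$. The arguments of an atom do not count as subformulas.

A family $A$ of sets is \emph{union closed} if $X,Y\in A$ implies $X\cup Y\in A$; \emph{downward closed} if $X\subseteq Y\in A$ implies $X\in A$; and \emph{convex} if $X\subseteq Y\subseteq Z$ and $X,Z\in A$ imply $Y\in A$. These terms apply to a formula via the family of teams that satisfy it. By routine inductions, a formula is union closed (downward closed) if all its atoms are, and its truth depends only on the restriction of the team to the variables that occur in it (\emph{locality}).

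For a set $S$ of patterns, the $\PLNE$-formula $\bigvee_{a\in S}((\bar\alpha=a)\land\NE)$ holds in $t$ iff $t[\bar\alpha]=S$, where $\bigvee\emptyset:=\bot$. An \emph{instance} of $\phi\in\PLA$ is obtained by replacing each occurrence of a formula $A(\bar\alpha)$, $A\in\A$, by this formula for some $S\in A$. There are $2^{O(|\phi|)}$ instances, each of length $O(|\phi|)$. The following is immediate by induction on $\phi$.

\begin{lemma}\label{lem:instance}
A team satisfies $\phi\in\PLA$ iff it satisfies some instance of $\phi$.
\end{lemma}

In reductions we use \emph{registers}. A register over a fixed finite set $D$ is a tuple of fresh variables together with a surjection from its tuples of truth values onto $D$. We treat it as a $D$-valued variable. A function $h$ from valuations to patterns that is defined by cases on classical conditions has the form $v\mapsto v(\bar\alpha)$, and we then write $A(h)$ and $t[h]$ for $A(\bar\alpha)$ and $t[\bar\alpha]$.

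Formulas are given as fully bracketed strings, and teams as lists. By $\NC$ we mean uniform $\NC$, that is, alternating logarithmic time \cite{bis}. Hardness is with respect to uniform $\mathrm{AC}^0$ reductions for $\NC$, logspace reductions for P, and polynomial-time reductions otherwise.

\section{Model-Checking Problem}\label{sec:mc}

The problem $\MC{\mathrm L}$ asks whether a given team satisfies a given formula of $\mathrm L$. For $\PLNE$, it is solved in \cite{aky} by a fixed-point computation. We replace this computation with a closed form.

The \emph{flattening} $\phi^f$ of $\phi\in\PLNE$ is the result of replacing $\NE$ with $\top$. For an occurrence $o$ of a subformula of $\phi$, let $\pi^\phi_o$ be the conjunction of the formulas $\psi^f$, where $\psi$ ranges over the occurrences on the path from the root of $\phi$ to $o$, both ends included.

\begin{lemma}\label{lem:nf}
For $\phi\in\PLNE$, we have $t\models\phi$ iff $t\models\phi^f$ and $t|\pi^\phi_o\neq\emptyset$ for every occurrence $o$ of $\NE$ in $\phi$.
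\end{lemma}
\begin{proof}
We use induction on $\phi$. The claim is clear for classical literals and $\NE$. Let $\phi$ be $\psi_1\land\psi_2$ or $\psi_1\lor\psi_2$. For $o$ in $\psi_i$ we have $\pi^\phi_o=\phi^f\land\pi^{\psi_i}_o$. So the right-hand side says that $t\models\phi^f$, and that $t|\pi^{\psi_i}_o\neq\emptyset$ for $i=1,2$ and each occurrence $o$ of $\NE$ in $\psi_i$. The case of $\land$, and the left-to-right direction for $\lor$, now follow from the induction hypothesis.

For the remaining direction, put $t_i:=t|\psi_i^f$. Then $t=t_1\cup t_2$. Since $\pi^{\psi_i}_o$ implies $\psi_i^f$, we have $t_i|\pi^{\psi_i}_o=t|\pi^{\psi_i}_o\neq\emptyset$. Hence $t_i\models\psi_i$. \qed
\end{proof}

Thus $\phi$ is equivalent to $\phi^f\land\bigwedge_o\might\pi^\phi_o$. That some formula of this shape exists follows from \cite{ak}, and splitting along flattenings goes back to Galliani's treatment of upward closed atoms \cite{galliani}. What matters here is that the formula is small and explicit.

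\begin{remark}
It is suggested in \cite{aky} that the labellings $f_0,f_1,\dots$ used there stabilize by $f_4$. This is correct. For $t\neq\emptyset$, their definitions give $f_1(\psi)=t|\psi^f$ and $f_2(\psi)=t|\pi^\phi_\psi$. If $f_2(o)\neq\emptyset$ for all occurrences $o$ of $\NE$, nothing changes afterwards. Otherwise $f_3(\phi)$ is the null label, and $f_4$ is null everywhere. For $t=\emptyset$, the sequence is constant from $f_2$ on.
\end{remark}

For the lower bounds, we show that an atom which lacks a closure property can imitate a specific hard atom, given a few spare valuations. Let $W$ be a finite set and $e$ a register over $W\cup\{\circ\}$. Put $t^\circ:=t|(e=\circ)$, and call $t$ \emph{padded} if it satisfies $\pad:=\bigwedge_{a\in W}\might(e=a)$. We say that $A$ \emph{simulates} an atom $C$ if, for some $W$, there is a formula $C^*(\bar p)$ of $\PL(\NE,\{A\})$ in the variables $\bar p,e$ such that for all padded $t$,
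\[t\models C^*(\bar p)\quad\text{iff}\quad t^\circ\models C(\bar p).\]

\begin{lemma}\label{lem:transfer}
Suppose that $A$ simulates $C$. Then model checking and entailment for formulas of $\PL(\NE,\{C\})$ in which $C$ is applied only to variables are logspace reducible to the corresponding problems for $\PL(\NE,\{A\})$.
\end{lemma}
\begin{proof}
Extend $^*$ by $\lambda^*:=(e\neq\circ)\lor\lambda$ for classical literals $\lambda$, by $\NE^*:=\might(e=\circ)$, and by
\[(\phi\land\psi)^*:=\phi^*\land\psi^*,\qquad(\phi\lor\psi)^*:=(\pad\land\phi^*)\lor(\pad\land\psi^*).\]
By induction, a padded team $t$ satisfies $\phi^*$ iff $t^\circ\models\phi$. In the case of $\lor$, a split of $t$ into padded parts restricts to a split of $t^\circ$. Conversely, a split of $t^\circ$ becomes a split of $t$ into padded parts when we add $t\setminus t^\circ$ to both parts.

Every team over the original variables is the restriction of $t^\circ$ for some padded $t$ with $|W|$ additional members. This gives the reduction for model checking, and shows that $\phi\models\psi$ iff $\pad\land\phi^*\models\psi^*$. \qed
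\end{proof}

Let $\imp$ be the binary atom such that $t\models\imp(p,q)$ iff $t|p=\emptyset$ or $t|q\neq\emptyset$.

\begin{lemma}\label{lem:simulate}
\begin{enumerate}
\item If $A$ is not union closed, it simulates the constancy atom.
\item If $A$ is union closed but not convex, it simulates $\imp$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $W\notin A$ be a union of two members of $A$. Call $X\subseteq W$ \emph{extendable} if $X\subseteq Y\subseteq W$ for some $Y\in A$. All subsets of $W$ of size at most $1$ are extendable, and $W$ is not. So a minimal non-extendable $X\subseteq W$ contains two distinct patterns $a_0,a_1$. Let $h$ be $e$ if $e\neq\circ$, and $a_j$ if $e=\circ$ and $p=j$. We use the formula
\[(e\neq\circ)\lor\Big(A(h)\land\bigwedge_{a\in X\setminus\{a_0,a_1\}}\might(e=a)\Big).\]
Let $t$ be padded. The part $s$ of the right disjunct must include $t^\circ$. So if $p$ takes both values in $t^\circ$, we would have $X\subseteq s[h]\subseteq W$ and $s[h]\in A$, which is impossible. If $p=j$ throughout $t^\circ$, choose $Y\in A$ with $X\setminus\{a_{1-j}\}\subseteq Y\subseteq W$. Then $s:=t^\circ\cup t|(e\in Y)$ has $s[h]=Y$ and satisfies the right disjunct, and the left one covers the rest.

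2. Take $S\subseteq X\subseteq U$ with $S,U\in A$ and $X\notin A$. The union of the members of $A$ included in $X$ belongs to $A$, so it omits some $a\in X$. Choose $W$ maximal such that $X\subseteq W\subseteq U$ and no member of $A$ included in $W$ contains $a$. Then $W\neq U$; pick $a'\in U\setminus W$. By maximality there is $Y\in A$ with $a\in Y\subseteq W\cup\{a'\}$, and necessarily $a'\in Y$. Let $h$ be $e$ if $e\neq\circ$; otherwise let it be $a'$ if $q=1$ and $a$ if $q=0$. We use the formula
\[(e\neq\circ)\lor\neg p\lor A(h).\]
Let $t$ be padded. If $t^\circ|p=\emptyset$, give $A(h)$ the part $t|(e\in S)$, whose set of patterns is $S$. If $t^\circ|q\neq\emptyset$, give it $t^\circ\cup t|(e\in Y)$, whose set of patterns is $Y$. In both cases the classical disjuncts cover the rest. If $t^\circ|p\neq\emptyset=t^\circ|q$, the part of $A(h)$ must include $t^\circ|p$. Its set of patterns then contains $a$ and is included in $W$, so it is not in $A$. \qed
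\end{proof}

\begin{proposition}\label{prop:mc}
$\MC{\PLA}$ is
\begin{enumerate}
\item $\NC$-complete if all atoms in $\A$ are union closed and convex;
\item $\mathrm P$-complete if all are union closed and some atom is not convex;
\item $\mathrm{NP}$-complete if some atom is not union closed.
\end{enumerate}
\end{proposition}
\begin{proof}
1. The Boolean formula value problem is $\NC$-complete \cite{buss}, which gives hardness. For inclusion, first let $\phi\in\PLNE$. By Lemma~\ref{lem:nf}, $t\models\phi$ iff
\[\forall v\in t\;(v\models\phi^f)\quad\text{and}\quad\forall o\;\exists v\in t\;\forall\psi\;(\psi\text{ contains }o\Rightarrow v\models\psi^f),\]
where $o$ ranges over occurrences of $\NE$ and $\psi$ over occurrences of subformulas. These quantifiers range over pointers into the input, which an alternating logarithmic-time machine can guess. Whether two pointers delimit a subformula is decided by counting brackets, and $v\models\psi^f$ is decided by \cite{buss}. Both tests are in $\NC$.

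Now let $A\in\A$. If $A=\emptyset$, then $A(\bar\alpha)$ is equivalent to $\bot\land\NE$. Otherwise $W:=\bigcup A$ belongs to $A$. By convexity, a subset of $W$ is in $A$ iff it is not included in any $X\subseteq W$ with $X\notin A$. Hence $A(\bar\alpha)$ is equivalent to
\[(\bar\alpha\in W)\land\bigwedge_{X\subseteq W,\ X\notin A}\might(\bar\alpha\notin X).\]
These templates are fixed and atoms are not nested, so they can be substituted into $\phi$ in $\NC$.

2. Inclusion: We reduce to dual-Horn satisfiability, as is done for inclusion logic in \cite{dkv}. Take a Boolean variable $X_{\psi,v}$ for each occurrence $\psi$ and each $v\in t$, meaning that $v$ is in the subteam assigned to $\psi$. By the semantics, $t\models\phi$ iff the following constraints have a solution:
\begin{itemize}
\item $X_{\phi,v}=1$, and $X_{\lambda,v}=0$ if $\lambda$ is a classical literal false at $v$;
\item $X_{\psi\land\chi,v}=X_{\psi,v}=X_{\chi,v}$ and $X_{\psi\lor\chi,v}=X_{\psi,v}\lor X_{\chi,v}$;
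\item for each occurrence $o=A(\bar\alpha)$ of an atom, including $\NE$, and new variables $Y_{o,a}$: $Y_{o,a}=\bigvee_{v(\bar\alpha)=a}X_{o,v}$ and $\{a: Y_{o,a}=1\}\in A$.
\end{itemize}
Each constraint is a conjunction of polynomially many clauses with at most one negative literal. For the very last one, this is because it is a fixed Boolean relation closed under coordinatewise disjunction. Satisfiability of such clauses is in P. (See \cite{schaefer} for both facts.)

Hardness: By Lemmas \ref{lem:transfer} and \ref{lem:simulate} we may use $\imp$. We adapt the reduction from the monotone circuit value problem in \cite{hkmv}. The team has a valuation $v_g$ for each gate $g$ other than the false inputs. The variable $p_g$ is true only at $v_g$, and $q_g$ is true exactly at those $v_{g'}$ for which $g'$ feeds into $g$. Consider
\[\might\Big(\might p_{\mathrm{out}}\land\bigwedge_{g\text{ an OR gate}}\imp(p_g,q_g)\land\bigwedge_{\substack{g\text{ an AND gate}\\ g'\text{ feeds into }g}}\imp(p_g,p_{g'})\Big).\]
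This says that some set of gates contains the output, no false input, a predecessor of each of its OR gates, and all predecessors of its AND gates. Such a set exists iff the circuit evaluates to $1$.

3. Inclusion: Guess an instance and apply item 1. Hardness: By Lemmas \ref{lem:transfer} and \ref{lem:simulate} we may use constancy atoms, for which we recall the argument of \cite{el}. Given a CNF in $x_1,\dots,x_n$ without tautological clauses, take one valuation per clause, in which $r_i$ records whether $x_i$ occurs and $p_i$ whether it occurs positively. This team satisfies $\bigvee_i(r_i\land\con{p_i})$ iff the clauses can be distributed among the variables so that each variable occurs with one and the same sign in all the clauses it receives, that is, iff the CNF is satisfiable. \qed
\end{proof}

\begin{corollary}
$\MC{\PLNE}$ is $\NC$-complete.
\end{corollary}

\section{Satisfiability Problem}\label{sec:sat}

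The problem $\SAT{\mathrm L}$ asks whether a given formula of $\mathrm L$ holds in some nonempty team. The small model property of \cite{aky} is proved there by means of convexity. It turns out to hold for all atoms. If $t\models\phi$, call $u\subseteq t$ a \emph{core} of $t$ for $\phi$ if $s\models\phi$ whenever $u\subseteq s\subseteq t$.

\begin{lemma}\label{lem:core}
If $\phi\in\PLA$ and $t\models\phi$, then $t$ has a core for $\phi$ of size $O(|\phi|)$.
\end{lemma}
\begin{proof}
Take an instance $\phi'$ true in $t$. For each occurrence $o$ of $\NE$ in $\phi'$, pick one member of $t|\pi^{\phi'}_o$. By Lemma~\ref{lem:nf}, any subteam of $t$ that contains these valuations satisfies $\phi'$, and hence $\phi$. \qed
\end{proof}

\begin{proposition}\label{prop:sat}
$\SAT{\PLA}$ is $\mathrm{NP}$-complete.
\end{proposition}
\begin{proof}
Hardness is inherited from $\PL$. For inclusion, Lemma~\ref{lem:core} allows us to guess a nonempty team of size $O(|\phi|)$. We then guess an instance and check it in polynomial time. \qed
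\end{proof}

\section{Validity Problem}\label{sec:val}

As in \cite{aky}, a formula is \emph{valid} if it holds in all nonempty teams, and $\VAL{\mathrm L}$ is the set of valid formulas of $\mathrm L$. A valid formula must hold in all singletons, and this limits the ways in which it can use an atom. Accordingly, we define $\sg(A):=\{a:\{a\}\in A\}$ and
\[A^\flat:=\begin{cases}A&\text{if }\emptyset\in A,\\ \{\emptyset\}\cup\{S\in A: S\subseteq\sg(A)\}&\text{otherwise.}\end{cases}\]
We call $A$ \emph{singleton closed} if every nonempty subset of $\sg(A)$ is in $A$. Union-closed atoms, including $\NE$, are singleton closed. Let $\phi^\flat$ be the result of replacing each atom $A$ in $\phi$ with $A^\flat$; in particular, $\NE$ becomes $\top$.

\begin{lemma}\label{lem:singletons}
Suppose that $\phi\in\PLA$ holds in all singletons.
\begin{enumerate}
\item If all atoms in $\A$ are singleton closed, then $\phi$ is valid.
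\item In any case, $\phi$ and $\phi^\flat$ hold in the same nonempty teams.
\end{enumerate}
\end{lemma}
\begin{proof}
1. We show by induction that if $\psi$ holds in each member of a nonempty family of teams of size at most $1$, then it holds in their union. For an atom $A$, either all these teams are empty, or the patterns of the union form a nonempty subset of $\sg(A)$. Classical literals and conjunctions are immediate. For a disjunction, split each team of the family and apply the induction hypothesis to the two families of parts.

2. Call an occurrence in $\phi$ \emph{strict} if it is false in $\emptyset$, or equivalently, if it contains an atom $A$ with $\emptyset\notin A$. Every strict occurrence holds in all singletons. This follows by descending from the root, because the parent of a strict occurrence is strict and a strict disjunct cannot receive the empty part.

We show by induction that for each occurrence $\psi$, we have $t\models\psi^\flat$ iff $t=\emptyset$ or $t\models\psi$. If $\psi$ is not strict, then $\psi^\flat=\psi$ and there is nothing to prove. If $\psi=A(\bar\alpha)$ is strict, then $v(\bar\alpha)\in\sg(A)$ for all $v$, and the claim follows. Conjunctions are immediate, as is the right-to-left direction for disjunctions. Finally, let $t=t_1\cup t_2\neq\emptyset$ with $t_i\models\psi_i^\flat$. If $t_i\not\models\psi_i$, then $t_i$ is empty and $\psi_i$ is strict, and we replace $t_i$ with any singleton subteam of $t$. Thus $t\models\psi_1\lor\psi_2$. \qed
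\end{proof}

For the next two lemmas, fix an atom $A\in\A$ that is not singleton closed, and a minimal nonempty $M\subseteq\sg(A)$ with $M\notin A$. Then $m:=|M|\geq2$, and all nonempty proper subsets of $M$ are in $A$. We name the elements of $M$ by $0,\dots,m-1$. For a classical $\gamma$ and $M$-valued functions $\bar h=h_1,\dots,h_n$, with $n\geq1$, let
\[\miss(\bar h;\gamma):=\neg\gamma\lor A(h_1)\lor\dots\lor A(h_n).\]
This generalizes the formula $\bigvee_i\con{p_i}$, which is used in \cite{hkvv} to say that a team omits some value of $\bar p$.

\begin{lemma}\label{lem:miss}
A nonempty team $t$ satisfies $\miss(\bar h;\gamma)$ iff $(t|\gamma)[\bar h]\neq M^n$. In particular, all singletons satisfy it.
\end{lemma}
\begin{proof}
If the formula holds, then for each $i$ the part of $A(h_i)$ omits some value $d_i$ of $h_i$. These parts cover $t|\gamma$, so $t|\gamma$ omits $(d_1,\dots,d_n)$. Conversely, suppose that $t|\gamma$ omits $(d_1,\dots,d_n)$. Give $\neg\gamma$ the part $t|\neg\gamma$. Give $A(h_i)$ the part $t|(h_i\neq d_i)$ or, if this is empty, any singleton subteam of $t$. \qed
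\end{proof}

Our coNEXP lower bounds come from \emph{succinct 3SAT}. The input is a circuit that describes a 3CNF $F$ with $2^n$ clauses and $2^n$ variables, by mapping the index of a clause to its three literals. Deciding whether $F$ is satisfiable is NEXP-complete \cite[Ch.~20]{papadimitriou}. Using variables $\bar q$ for the gates, we can construct in polynomial time a classical formula $\theta(\bar c,\bar x,b,\bar q)$ such that $\exists\bar q\,\theta$ says that clause number $\bar c$ contains a literal made true by giving variable number $\bar x$ the value $b$. Say that two valuations \emph{clash} if they agree on $\bar x$ but not on $b$. Then
\begin{equation}\label{eq:succinct}
\parbox{0.85\textwidth}{$F$ is satisfiable iff some team satisfies $\theta$, takes all $2^n$ values of $\bar c$, and contains no clashing pair.}
\end{equation}

\begin{lemma}\label{lem:valhard}
If, in addition, $B^\flat$ is not downward closed for some $B\in\A$ (possibly $B=A$), then $\VAL{\PLA}$ is $\mathrm{coNEXP}$-hard.
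\end{lemma}
\begin{proof}
There are a set $T\notin B^\flat$ and a pattern $a^+$ with $T^+:=T\cup\{a^+\}\in B^\flat$. By the definition of $B^\flat$, we have $T\neq\emptyset$, $T\notin B$, and $T^+\in B$. Moreover, $\emptyset\in B$ or $T^+\subseteq\sg(B)$.

Fix $\ell$ with $m^\ell>|T|+2$. Besides $\bar x,b,\bar q$, we use a register $\tau$ over $T$ and the following registers over $M$:
\[\bar z=z_1,\dots,z_n,\qquad\bar k=k_1,\dots,k_\ell,\qquad\bar y=y_1,\dots,y_\ell,\qquad w.\]
Fix a surjection from $M^\ell$ onto $\{\lit,\aux\}\cup T$, and call the image of the value of $\bar k$ the \emph{kind} of a valuation. We also write $\lit$ and $\aux$ for the classical formulas defining these two kinds. Let $\theta'$ be $\theta$ with each $c_i$ replaced by $z_i=1$, and let
\[\ok:=\neg\lit\lor\theta',\qquad\gamma:=\lit\lor(\aux\land w\geq2).\]
For $1\leq i\leq n$ and $j\in\{0,1\}$, define
\[h_i:=\begin{cases}x_i&\text{on kind }\lit,\\ w&\text{otherwise,}\end{cases}\qquad
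g_j:=\begin{cases}a^+&\text{on kind $\lit$, if }b=j,\\ a&\text{on kind }a\in T,\\ \tau&\text{otherwise.}\end{cases}\]
The reduction outputs $\phi:=\miss(\bar z\bar k;\ok)\lor\psi$, where
\[\psi:=\miss(\bar y;\neg\aux)\land\bigwedge_{i=1}^n\miss(h_i;\gamma)\land\bigwedge_{j=0}^1\big(B(g_j)\lor A(w)\big).\]
For a value $d$ of $\bar z\bar k$, call $t_d:=t|(\bar z\bar k=d)$ a \emph{slice} of $t$. The idea is that the first disjunct can take all slices but one, and $\psi$ needs a clashing pair in order to take the remaining slice.

Note that $\psi$ holds in every singleton $\{v\}$. Indeed, Lemma~\ref{lem:miss} handles the $\miss$-conjuncts, $A(w)$ holds in $\{v\}$, and $B(g_j)$ holds in $\emptyset$ or in $\{v\}$.

\medskip\noindent
\textbf{Claim 1.} If $F$ is unsatisfiable, then $\phi$ is valid.

\smallskip\noindent
\emph{Proof of Claim 1.} Let $t\neq\emptyset$. If $t|\ok$ omits a value of $\bar z\bar k$, give $t$ to the first disjunct and a singleton to $\psi$. Otherwise, the members of $t$ of kind $\lit$ that satisfy $\theta'$ take all values of $\bar z$. By \eqref{eq:succinct}, two of them, $v_0$ and $v_1$, clash; say $v_j(b)=j$. Choose $d$ of kind $\aux$. Let $u$ consist of $t_d$, of $v_0$ and $v_1$, and of one member of $t$ of each kind $a\in T$. The nonempty team $t\setminus t_d$ satisfies the first disjunct, so it suffices to show $u\models\psi$.
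\begin{itemize}
\item The team $u|\neg\aux$ has $|T|+2<m^\ell$ members, so it omits a value of $\bar y$.
\item On $u|\gamma$, the function $h_i$ omits the value $1-v_0(x_i)$.
\item We have $u[g_j]=T^+\in B$, so we can give $u$ to $B(g_j)$ and a singleton to $A(w)$.
\end{itemize}

\noindent
\textbf{Claim 2.} If $F$ is satisfiable, then $\phi$ is not valid.

\smallskip\noindent
\emph{Proof of Claim 2.} Let $f\colon\{0,1\}^n\to\{0,1\}$ satisfy $F$. Let $t$ consist of all valuations that, if they are of kind $\lit$, satisfy $\theta'$ and $b=f(\bar x)$. Then $t\models\ok$, and every slice of $t$ takes all combinations of values of $\bar y,w,\tau$.

Suppose $t\models\phi$, and let $u$ be the part of $\psi$. The other part omits some value $d$ of $\bar z\bar k$, so $t_d\subseteq u$. Since $t_d$ takes all values of $\bar y$, the first conjunct of $\psi$ forces $d$ to be of kind $\aux$. Then $t_d|\gamma$ supplies all the values $2,\dots,m-1$ of each $h_i$. The conjuncts $\miss(h_i;\gamma)$ therefore force the members of $u$ of kind $\lit$ to agree on $\bar x$, and hence on $b$. So $u[g_j]\subseteq T$ for some $j$.

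Consider the split of $u$ for $B(g_j)\lor A(w)$. The part of $A(w)$ omits some value of $w$. All members of $t_d$ with this value lie in the part of $B(g_j)$, and on them $g_j=\tau$ takes every value in $T$. The set of patterns of this part is thus $T\notin B$, a contradiction. \qed
\end{proof}

\begin{proposition}\label{prop:val}
$\VAL{\PLA}$ is
\begin{enumerate}
\item $\mathrm{coNP}$-complete if all atoms in $\A$ are singleton closed;
\item $\Sigma^p_2$-complete if some atom is not singleton closed, and $B^\flat$ is downward closed for all $B\in\A$;
\item $\mathrm{coNEXP}$-complete in all other cases.
\end{enumerate}
\end{proposition}
\begin{proof}
A singleton has only two subteams, so truth in it can be computed bottom-up in polynomial time. Hence truth in all singletons is in coNP.

1. Inclusion follows by Lemma~\ref{lem:singletons}(1), and hardness is inherited from $\PL$.

2. Inclusion: The formula $\phi^\flat$ is downward closed. So by Lemma~\ref{lem:singletons}(2), $\phi$ is valid iff it holds in all singletons and $\phi^\flat$ holds in the team of all valuations. By downward closure, $t\models B^\flat(\bar\alpha)$ iff $t$ satisfies the classical formula $\bar\alpha\in S$ for some $S\in B^\flat$. As in Lemma~\ref{lem:instance}, the second condition therefore says that one can choose such an $S$ for each occurrence of an atom so that the resulting classical formula is a tautology. This is in $\Sigma^p_2$.

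Hardness: Given a quantified Boolean formula $\exists x_1\dots x_n\forall\bar q\,\alpha$, take registers $z_1,\dots,z_n$ over $M$, and let $\alpha'$ be $\alpha$ with each $x_i$ replaced by $z_i=1$. By Lemma~\ref{lem:miss}, $\miss(\bar z;\neg\alpha')$ is valid iff some value of $\bar z$ is taken by no valuation that falsifies $\alpha'$. This holds iff the given formula is true.

3. Hardness is Lemma~\ref{lem:valhard}. To refute validity, guess a nonempty team over the variables of $\phi$ and check that it satisfies no instance of $\phi$. This takes exponential time. \qed
\end{proof}

For example, the constancy atom falls under case 2. The independence atom for two single formulas, which says that $t[\alpha,\beta]=t[\alpha]\times t[\beta]$, falls under case 3. The atom saying that $t[\alpha,\beta]$ has exactly two elements falls under case 1, although it is not union closed.

\section{Entailment Problem}\label{sec:ent}

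The problem $\ENT{\mathrm L}$ asks whether $\phi\models\psi$, for given $\phi,\psi\in\mathrm L$. Validity is the special case $\phi=\NE$. A premise can demand spare valuations, and as a result the dividing line moves from singleton closure to union closure.

\begin{proposition}\label{prop:ent}
$\ENT{\PLA}$ is $\mathrm{coNP}$-complete if all atoms in $\A$ are union closed, and $\mathrm{coNEXP}$-complete otherwise.
\end{proposition}
\begin{proof}
First let all atoms be union closed. Hardness is inherited from $\PL$. Model checking is in P by Proposition~\ref{prop:mc}, so it suffices to show that a failed entailment has a counterexample of size $O(|\phi|)$. Suppose that $t\models\phi$ and $t\not\models\psi$, where $t\neq\emptyset$. Some $v\in t$ lies in no subteam of $t$ that satisfies $\psi$, for otherwise $t\models\psi$ by union closure. If $u$ is the core given by Lemma~\ref{lem:core}, then $u\cup\{v\}$ satisfies $\phi$ but not $\psi$.

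Now suppose that some atom is not union closed. Inclusion: Guess a counterexample over the variables of $\phi$ and $\psi$, and verify it in exponential time by running through all instances. Hardness: By Lemmas \ref{lem:transfer} and \ref{lem:simulate} we may use constancy atoms. Let $F$ and $\theta$ be as in \eqref{eq:succinct}. The formula
\[\clash:=\might\Big(\bigwedge_i\con{x_i}\land\might b\land\might\neg b\Big)\]
says that the team contains a clashing pair (cf.\ the negated dependence atoms of \cite{lv}). With a fresh variable $r$, let
\[\phi:=(r\lor\theta)\land\might(r\land\clash),\qquad\psi:=(\con{r}\land\clash)\lor r\lor\bigvee_i\con{c_i}.\]
Suppose $t\models\phi$, so that $t|r$ contains a clashing pair. We claim that $t\models\psi$ iff $t|\neg r$ contains a clashing pair or omits a value of $\bar c$. In these two cases we can give the three displayed disjuncts the parts $(t|\neg r,\,t|r,\,\emptyset)$ and $(t|r,\,\emptyset,\,t|\neg r)$, respectively. Conversely, let $t\models\psi$. If the first part lies in $t|\neg r$, there is a clashing pair there. Otherwise it lies in $t|r$, so $t|\neg r$ is included in the last part and omits a value of $\bar c$.

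As $t$ ranges over the teams satisfying $\phi$, the restriction of $t|\neg r$ to $\bar c,\bar x,b,\bar q$ ranges over all teams satisfying $\theta$. So by \eqref{eq:succinct}, $\phi\models\psi$ iff $F$ is unsatisfiable. \qed
\end{proof}

\begin{corollary}
$\ENT{\PLNE}$ is $\mathrm{coNP}$-complete.
\end{corollary}

\section{Modal Extensions}\label{sec:modal}

A team is now a set of worlds in a Kripke model with accessibility relation $R$. Satisfiability, validity, and entailment refer to all Kripke models, and the input for model checking includes a finite model. The logic $\MLNE$ extends $\PLNE$ with the \emph{flat} modalities $\Diamond,\Box$ and the \emph{global} modalities $\Diamond_g,\Box_g$:
\begin{align*}
&t\models\Diamond\phi&&\text{iff for each $w\in t$, some nonempty $s\subseteq R[w]$ satisfies $\phi$;}\\
&t\models\Box\phi&&\text{iff $R[w]\models\phi$ for each $w\in t$;}\\
&t\models\Diamond_g\phi&&\text{iff some $s\subseteq R[t]$ that meets $R[w]$ for each $w\in t$ satisfies $\phi$;}\\
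&t\models\Box_g\phi&&\text{iff $R[t]\models\phi$.}
\end{align*}
The logic BSML has the flat modalities and a bilateral negation. This negation can be pushed to the variables in polynomial time, preserving support, by the usual dualities and the equivalence of $\neg\NE$ with $\bot$ \cite{aay}. So we may regard BSML as a fragment of $\MLNE$.

A \emph{description} of $\phi$ is a pair $(\alpha,\Lambda)$, where $\alpha$ and the members of $\Lambda$ are classical modal formulas, each $\beta\in\Lambda$ implies $\alpha$, and in every model
\[t\models\phi\quad\text{iff}\quad t|\alpha=t\text{ and }t|\beta\neq\emptyset\text{ for all }\beta\in\Lambda.\]

\begin{lemma}\label{lem:modal}
A description of $\phi\in\MLNE$ can be computed in polynomial time, if formulas are represented as circuits with shared subformulas.
\end{lemma}
\begin{proof}
A classical literal $\lambda$ is described by $(\lambda,\emptyset)$, and $\NE$ by $(\top,\{\top\})$. Given descriptions $(\alpha,\Lambda)$ of $\phi$ and $(\alpha',\Lambda')$ of $\phi'$, we use the following:
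\[\begin{array}{l@{\qquad}l}
\phi\land\phi' & (\alpha\land\alpha',\ \{\alpha\land\alpha'\land\beta:\beta\in\Lambda\cup\Lambda'\})\\
\phi\lor\phi' & (\alpha\lor\alpha',\ \Lambda\cup\Lambda')\\
\Diamond\phi & (\Diamond\alpha\land\bigwedge_{\beta\in\Lambda}\Diamond\beta,\ \emptyset)\\
\Box\phi & (\Box\alpha\land\bigwedge_{\beta\in\Lambda}\Diamond\beta,\ \emptyset)\\
\Diamond_g\phi & (\Diamond\alpha,\ \{\Diamond\beta:\beta\in\Lambda\})\\
\Box_g\phi & (\Box\alpha,\ \{\Box\alpha\land\Diamond\beta:\beta\in\Lambda\}).
\end{array}\]
In each case the stated condition is necessary by the semantic clause, and for $\land,\Box,\Box_g$ it is plainly sufficient. For $\lor$, $\Diamond$, and $\Diamond_g$, the required teams are $t|\alpha$ and $t|\alpha'$, the teams $R[w]|\alpha$, and $R[t]|\alpha$, respectively. They retain all witnesses, since the members of $\Lambda$ imply $\alpha$ and those of $\Lambda'$ imply $\alpha'$. Finally, $|\Lambda|$ is at most the number of occurrences of $\NE$, so each step adds linearly many gates. \qed
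\end{proof}

\begin{proposition}\label{prop:modal}
For $\MLNE$, for its fragments with just one of the two pairs of modalities, and for $\mathrm{BSML}$, model checking is $\mathrm P$-complete, while satisfiability, validity, and entailment are $\mathrm{PSPACE}$-complete.
\end{proposition}
\begin{proof}
For classical modal logic, model checking is P-complete \cite{schnoebelen} and satisfiability is PSPACE-complete \cite{ladner}. The lower bounds follow, since formulas without $\NE$ are flat and have their classical meaning. Both classical upper bounds hold for circuits as well. For model checking, evaluate gate by gate. For satisfiability, name each gate with a fresh variable, and assert the defining equivalences under $\Box^i$ for all $i$ up to the modal depth.

Model checking is thus in P by Lemma~\ref{lem:modal}. Let $(\alpha,\Lambda)$ describe $\phi$, and let $(\alpha',\Lambda')$ describe $\psi$. If some $\beta\in\Lambda$ is unsatisfiable, then $\phi\models\psi$ trivially. Otherwise, we claim that $\phi\models\psi$ iff $\alpha$ implies $\alpha'$ and each $\beta'\in\Lambda'$ is implied by some $\beta\in\Lambda$. Sufficiency is clear. For necessity, we build counterexamples in disjoint unions of models. If $\alpha$ does not imply $\alpha'$, take a world satisfying $\alpha\land\neg\alpha'$ and a world satisfying $\beta$ for each $\beta\in\Lambda$. If no $\beta\in\Lambda$ implies $\beta'$, take a world satisfying $\beta\land\neg\beta'$ for each $\beta\in\Lambda$.

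Entailment is therefore decided by polynomially many classical satisfiability tests. Finally, $\phi$ is valid iff $\NE\models\phi$, and satisfiable iff $\phi\not\models\bot$. \qed
\end{proof}

\section{Convex Logics without Union Closure}\label{sec:convex}

We return to propositional teams. The logics of \cite{ak} take $\might$ as primitive. They also use dependence atoms $\con{\bar p,q}$ of all arities, which say that the value of $\bar p$ determines that of $q$ in the team, and the following connectives:
\begin{align*}
&t\models\phi\to\psi&&\text{iff every $s\subseteq t$ that satisfies $\phi$ satisfies $\psi$;}\\
&t\models\phi\ivee\psi&&\text{iff $t\subseteq s\cup u$ for some $s,u$ with $s\models\phi$ and $u\models\psi$;}\\
&t\models\phi\dvee\psi&&\text{iff $t\subseteq s$ for some $s$ with $s\models\phi$ or $s\models\psi$.}
\end{align*}
Here $s$ and $u$ have the same domain as $t$. The logic $\CDL$ is built from classical literals and dependence atoms by $\land,\ivee,\might$. The logic $\PLIM$ is built from variables and $\bot$ by $\land,\to,\might$, and $\CIL$ adds $\dvee$ to it. All three are convex and local \cite[Props.~2.6 and 2.9]{ak}. In the latter two we put $\neg\phi:=\phi\to\bot$, and express classical formulas by means of $\neg$ and $\land$.

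Item 2 of the next lemma is a counterpart, without downward closure, of the \emph{coherence} of inquisitive formulas \cite{cg}.

\begin{lemma}\label{lem:convexcore}
\begin{enumerate}
\item If $\phi$ is in $\CDL$ or $\CIL$ and $t\models\phi$, then $t$ has a core for $\phi$ of size at most $|\phi|$.
\item If $\phi\in\PLIM$ and $t\not\models\phi$, there is $u\subseteq t$ with $|u|\leq|\phi|$ such that $s\not\models\phi$ whenever $u\subseteq s\subseteq t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both items are proved by induction on $\phi$.

1. For a conjunction, take the union of the two cores. For $\might\psi$, take a nonempty $s\subseteq t$ with $s\models\psi$, and a core of $s$ for $\psi$. If this core is empty, use a singleton subteam of $s$ instead. All other formulas are downward closed, so $\emptyset$ is a core.

2. For $p$ and $\bot$, one valuation suffices. For a conjunction, use a false conjunct. For $\might\psi$, take $u=\emptyset$. For $\psi\to\chi$, let $s\subseteq t$ satisfy $\psi$ but not $\chi$. Let $u\subseteq s$ be the union of a core of $s$ for $\psi$ and the subteam given by the induction hypothesis for $\chi$. Then $u\models\psi$ and $u\not\models\chi$, so no superset of $u$ satisfies $\psi\to\chi$. \qed
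\end{proof}

\begin{lemma}\label{lem:convexmc}
$\MC{\CIL}$ is decidable in alternating polynomial time with $O(|\phi|)$ alternations, and $\MC{\CDL}\in\mathrm{NP}$. Moreover, $\SAT{\CIL}\in\mathrm{PSPACE}$ and $\SAT{\CDL}\in\mathrm{NP}$.
\end{lemma}
\begin{proof}
In the clauses for $\ivee$ and $\dvee$, a witness $s$ can be replaced with the union of $s\cap t$ and a core of $s$. So each recursive step needs at most $|\phi|$ new valuations, and all teams encountered have size at most $|t|+|\phi|^2$. An alternating machine can now follow the semantic clauses. For $\CDL$, all quantifiers over teams are existential, so it suffices to guess one team per occurrence of a subformula. For satisfiability, first guess a nonempty team of size at most $|\phi|+1$, as Lemma~\ref{lem:convexcore}(1) permits. \qed
\end{proof}

\begin{proposition}\label{prop:cdl}
For $\CDL$, model checking and satisfiability are $\mathrm{NP}$-complete, validity is $\mathrm{NEXP}$-complete, and entailment is $\mathrm{coNEXP}^{\mathrm{NP}}$-complete.
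\end{proposition}
\begin{proof}
Inclusion: We use Lemma~\ref{lem:convexmc}. By convexity, a formula is valid iff it holds in all singletons and in the team of all valuations, which can be verified in NEXP. An entailment is refuted by guessing a team and making two queries, of exponential length, to $\MC{\CDL}$.

Hardness: On downward-closed formulas, $\ivee$ agrees with $\lor$. So the $\might$-free fragment is propositional dependence logic. This contains $\PL$, and its model-checking, validity, and entailment problems are hard for NP \cite{el}, NEXP \cite{virtema}, and $\mathrm{coNEXP}^{\mathrm{NP}}$ \cite{hannula}, respectively. \qed
\end{proof}

The last two lower bounds use nested implications to express quantifier alternation, a technique from \cite{ely,gc}.

\begin{proposition}\label{prop:plim}
All four problems are $\mathrm{PSPACE}$-complete for $\PLIM$.
\end{proposition}
\begin{proof}
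Inclusion: By Lemma~\ref{lem:convexcore}, if $\phi\not\models\psi$, there is a counterexample of size at most $|\phi|+|\psi|$. Validity is entailment from $\might\top$. Now apply Lemma~\ref{lem:convexmc}.

Hardness: Consider a quantified Boolean formula $\forall x_1\exists x_2\dots\forall x_{n-1}\exists x_n\,G$, with $G$ in CNF. Let $t_0$ contain a valuation $v_\lambda$ for each of the $2n$ literals $\lambda$, and let $p_\lambda$ be true only at $v_\lambda$. A subteam of $t_0$ has \emph{stage} $i$ if it contains exactly one of $v_{x_j},v_{\neg x_j}$ for each $j\leq i$, and both for each $j>i$. Writing $\mathsf{both}_j:=\might p_{x_j}\land\might p_{\neg x_j}$, we can express this by
\[\sigma_i:=\bigwedge_{j\leq i}\big(\might(p_{x_j}\lor p_{\neg x_j})\land\neg\mathsf{both}_j\big)\land\bigwedge_{j>i}\mathsf{both}_j.\]
Let $\phi_n:=\bigwedge_{C\in G}\might\bigvee_{\lambda\in C}p_\lambda$ and $\phi_{i-1}:=\neg(\sigma_i\land\phi_i)$. A team of stage $n$ satisfies $\phi_n$ iff the assignment it represents satisfies $G$. A team of stage $i-1$ satisfies $\phi_{i-1}$ iff neither of its two subteams of stage $i$ satisfies $\phi_i$. So $t_0\models\phi_0$ iff $\neg\exists x_1\neg\exists x_2\dots\neg\exists x_n\,G$, which is equivalent to the given formula.

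For the other problems, let $\chi_v$ be the conjunction of the literals true at $v$. The formula $\chi:=(\bigvee_{v\in t_0}\chi_v)\land\bigwedge_{v\in t_0}\might\chi_v$ defines $t_0$. Hence $t_0\models\phi_0$ iff $\chi\land\phi_0$ is satisfiable, iff $\chi\to\phi_0$ is valid, iff $\chi\models\phi_0$. \qed
\end{proof}

\begin{proposition}\label{prop:cil}
For $\CIL$, model checking and satisfiability are $\mathrm{PSPACE}$-complete, while validity and entailment are $\AEXP$-complete.
\end{proposition}
\begin{proof}
The first half follows from Lemma~\ref{lem:convexmc} and Proposition~\ref{prop:plim}. For inclusion in $\AEXP$, universally guess a team over the variables of the input and run the algorithm of Lemma~\ref{lem:convexmc}. It remains to prove that validity is hard.

We use the problem of deciding the truth of sentences
\[\forall f_1\exists f_2\dots\forall f_{n-1}\exists f_n\,\forall\bar x\ \alpha(\bar x,f_1(\bar x_1),\dots,f_n(\bar x_n)),\]
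where the $f_i$ range over Boolean functions, each $\bar x_i$ is a subtuple of $\bar x$, and $\alpha(\bar x,y_1,\dots,y_n)$ is classical. This problem is $\AEXP$-complete \cite{hklv}; strict alternation is obtained by inserting unused quantifiers.

The formula $\might p\to p$ says that $p$ is constant. Hence dependence is expressed by $\dep(\bar p,q):=\big(\bigwedge_i(\might p_i\to p_i)\big)\to(\might q\to q)$. With a fresh variable $r$, let
\[\gap(\bar z):=\delta\dvee\delta,\qquad\text{where }\delta:=\might r\land\dep(\bar z,r).\]
Suppose $r=0$ throughout $s$. A superset of $s$ satisfying $\delta$ has a member with $r=1$, whose value of $\bar z$ does not occur in $s$. Conversely, adding any one such valuation to $s$ makes $\delta$ true. So $s\models\gap(\bar z)$ iff $s$ omits a value of $\bar z$.

Put $\bar z_i:=\bar x\,y_{i+1}\dots y_n$, and define
\[\phi_n:=\alpha,\qquad\phi_{i-1}:=\big(\dep(\bar x_i,y_i)\land\phi_i\big)\to\gap(\bar z_i).\]
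Let $t(f_1,\dots,f_i)$ be the team of all valuations over $\bar x,\bar y,r$ with $r=0$ and $y_j=f_j(\bar x_j)$ for $j\leq i$. It has exactly one member for each value of $\bar z_i$. It follows that the subteams of $t(f_1,\dots,f_{i-1})$ that satisfy $\dep(\bar x_i,y_i)$ and take all values of $\bar z_i$ are precisely the teams $t(f_1,\dots,f_i)$. Therefore
\[t(f_1,\dots,f_{i-1})\models\phi_{i-1}\quad\text{iff}\quad\text{there is no $f_i$ with }t(f_1,\dots,f_i)\models\phi_i.\]
Also, $t(f_1,\dots,f_n)\models\phi_n$ iff $\forall\bar x\,\alpha(\bar x,f_1(\bar x_1),\dots,f_n(\bar x_n))$. As $n$ is even, the given sentence is true iff $\phi_0$ holds in the team of all valuations with $r=0$. Since $\phi_0$ is downward closed, this is the case iff $\neg r\to\phi_0$ is valid. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Adding $\NE$ to classical propositional or modal logic leaves the complexity of model checking, satisfiability, validity, and entailment unchanged. Propositions \ref{prop:mc}--\ref{prop:ent} determine what happens when any finite set of further atoms is added to the propositional logic, by criteria that can be read off the atoms. Propositions \ref{prop:cdl}--\ref{prop:cil} show that small models of a convex logic need not come with an easy validity problem.

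Several questions remain. Our hardness proofs for arbitrary atoms use compound classical formulas as arguments, and we have not determined whether the classification changes when only variables are allowed. It would also be natural to classify infinite families of atoms, for which the bound in Lemma~\ref{lem:core} is no longer available. Finally, we have not treated the modal extensions of the logics in Section~\ref{sec:convex}.

\end{document}
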